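# A logarithmic limit to the gain from averaging Gauss and Gauss-Radau quadrature in spectral dimension $d\ne1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimmerling, Druskin and Simoncini accelerate the Lanczos approximation of $B^T(A+sI)^{-1}B$ by averaging Gauss and Gauss-Radau rules. For diffusion on unbounded domains, their analysis at a fixed shift suggests an error reduction of order $s^{-1/2}$. We determine what remains of this gain when the accuracy $\varepsilon$ is fixed and the real shift $s$ tends to zero.

Consider any single-input problem of spectral dimension $d\neq1$ whose off-diagonal Lanczos coefficients stay away from zero. We prove that there are arbitrarily small shifts at which the gain is only $O(\log(1/\varepsilon))$, with errors measured in units of $s^{d/2-1}$. The bound needs no smoothness of the spectral measure, covers the arithmetic, geometric and harmonic means, and has the sharp limiting constant $1/|d-1|$. Under positivity and edge analyticity assumptions on the spectral density, we also compute the exact limiting errors for every block size. For a single input, these limits show that the advantage of the geometric over the arithmetic mean persists for $1\le d<2$, fades logarithmically for $d=2$, and fades like a power of $s$ for $d>2$.

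## 1 Introduction

### 1.1 Problem statement

Let $A$ be a bounded, self-adjoint, nonnegative operator on a real Hilbert space. Let $B$ have $p$ orthonormal columns and $p\times p$ spectral measure $\mu$. The quantity of interest is the transfer function

$$F(s)=B^T(A+sI)^{-1}B=\int\frac{d\mu(\lambda)}{\lambda+s},\qquad s>0.$$

We work in exact arithmetic and assume that the block Lanczos recursion neither terminates nor deflates. After $m$ steps it provides the block tridiagonal matrix $T_m$. It also provides the matrix $\tilde T_{m+1}$, obtained from $T_{m+1}$ by choosing the last diagonal block so that the result is semidefinite with a $p$-dimensional null space. The Gauss and Gauss-Radau rules are

$$F_m=E_1^T(T_m+sI)^{-1}E_1,\qquad \tilde F_{m+1}=E_1^T(\tilde T_{m+1}+sI)^{-1}E_1 .$$

Zimmerling, Druskin and Simoncini [19] proved that $F_m<F<\tilde F_{m+1}$ and proposed two averages of these bounds. The first is $\hat F_m=\frac12(F_m+\tilde F_{m+1})$. For $p=1$ the second is $\check F_m=(F_m\tilde F_{m+1})^{1/2}$.

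Appendix A of [19] treats $p=1$, fixed $s$ and $m\to\infty$. It argues that averaging multiplies the error by a factor of order $g(s)$, where $e^{-2g(s)}$ is the convergence factor. For the spectrum $[0,L]$ one has $g(s)\approx2\sqrt{s/L}$, so the predicted gain is unbounded as $s\to0$. The experiments in [19] show a gain of about one order of magnitude. The same appendix leaves open why the second average was seen to outperform the first in two dimensions but not in three.

A computation stops at a prescribed accuracy, so here we fix the accuracy and let $s\to0$. For $p=1$, we say that the problem has *spectral dimension* $d>0$ if $\mu([0,\lambda])\asymp\lambda^{d/2}$ for small $\lambda$. The interval $[0,s]$ then contributes an amount of order $s^{d/2-1}$ to $F(s)$, and we measure the Gauss error in this unit:

$$\varepsilon_m(s)=s^{-\nu}\,\big(F(s)-F_m(s)\big),\qquad \nu=\frac d2-1. \tag{1}$$

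For $d<2$ this is comparable to the relative error, and for $d=2$ it is the absolute error.

Our main result, Theorem 1, assumes $p=1$, $d\ne1$ and off-diagonal Lanczos coefficients bounded away from zero. The last condition holds whenever $\mu$ has an absolutely continuous part. For every such problem and every $c<|d-1|$, there are arbitrarily small shifts, and steps with $\varepsilon_m$ in a fixed range of small values, at which

$$|F-\hat F_m|>\frac{c}{\log(1/\varepsilon_m)}\,(F-F_m).$$

The same is true of $\check F_m$. Theorem 2 gives the exact limiting errors, for any $p$, when the density is positive and has an analytic power law at the origin. It shows that the constant $|d-1|$ is optimal. Under the same assumptions it also answers the question about the second average for real shifts.

Pairs of Gauss-type rules and their averages are treated in [10, 9, 13], and block Gauss-Radau bounds for conjugate gradients in [16]. The closest work after [19] is that of Druskin and Zimmerling [7, 20]. In [7] averaging is interpreted as the cancellation of a reflection, and a competing termination of the recursion is derived from a radiation condition with curvature term $(d-1)/(2r)$. That term suggests the constant found here. We know of no earlier lower bound of the kind given by Theorem 1.

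The link between the growth of a string and its low spectrum goes back to Kac, Kreĭn and Kasahara [11, 12]. The proof of Theorem 2 adapts the localization method of Máté, Nevai and Totik [15], which Lubinsky [14] applied at a spectral edge. Bessel limits of scalar Christoffel-Darboux kernels are known in great generality [8], and we claim no novelty for that mechanism.

Section 2 derives identities for the two errors from the Stieltjes continued fraction. Section 3 uses them to prove the lower bound. Section 4 contains the exact limits and the comparison of the two averages. Section 5 verifies the hypotheses for diffusion on unbounded grids.

### 1.2 Notation

Inequalities between symmetric matrices refer to the Loewner order, and $E_1$ is the first block column of the identity. The diagonal and subdiagonal Lanczos coefficients are $\alpha_j$ and $\beta_j$. We set $F_0=0$ and

$$e_m=F-F_m,\qquad \tilde e_m=\tilde F_{m+1}-F,\qquad D=s\frac{d}{ds}.$$

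For $p=1$ we call $y_m(s)=\log(1/\varepsilon_m(s))$ the *level* of step $m$. The modified Bessel functions are $I_a$ and $K_a$.

## 2 Quadrature errors and the S-fraction

In Sections 2 and 3 we take $p=1$. The values $\tilde F_1,F_1,\tilde F_2,F_2,\dots$ are the successive convergents of

$$F(s)=\cfrac1{s\hat\gamma_1+\cfrac1{\gamma_1+\cfrac1{s\hat\gamma_2+\cdots}}}.$$

The Stieltjes parameters are positive and satisfy

$$\hat\gamma_1=1,\qquad \alpha_j=\frac{\gamma_{j-1}^{-1}+\gamma_j^{-1}}{\hat\gamma_j},\qquad \beta_{j+1}^2=\frac1{\gamma_j^2\hat\gamma_j\hat\gamma_{j+1}}, \tag{2}$$

with $\gamma_0^{-1}=0$; see [19, Sections 3 and 4]. Both $e_m$ and $\tilde e_m$ decrease strictly to zero.

Let $U_m$ and $V_m$ be the denominators of $F_m$ and $\tilde F_{m+1}$. Then $U_0=1$, $V_0=s$, and

$$U_m=U_{m-1}+\gamma_mV_{m-1},\qquad V_m=V_{m-1}+s\hat\gamma_{m+1}U_m. \tag{3}$$

The formula for the difference of consecutive convergents gives

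$$e_m+\tilde e_m=\frac1{U_mV_m},\qquad e_m+\tilde e_{m-1}=\frac1{U_mV_{m-1}}. \tag{4}$$

Let $\theta_1,\dots,\theta_m$ be the Gauss nodes and $0,\tilde\theta_1,\dots,\tilde\theta_m$ the Gauss-Radau nodes. They interlace as $0<\theta_1<\tilde\theta_1<\dots<\theta_m<\tilde\theta_m$. If $\omega_m$ is the Gauss-Radau weight at zero, then

$$U_m=\prod_{j=1}^m\Big(1+\frac s{\theta_j}\Big),\qquad V_m=\frac s{\omega_m}\prod_{j=1}^m\Big(1+\frac s{\tilde\theta_j}\Big). \tag{5}$$

The constant in $V_m$ is found by taking the residue of (4) at $s=0$.

We follow three quantities as both $m$ and $s$ vary:

$$S_m=\frac1{U_m^2e_m},\qquad \kappa_m=D\log\frac{V_m}{U_m},\qquad n_m=D\log U_m=\sum_{j=1}^m\frac s{s+\theta_j}.$$

Note that $n_m$ is nondecreasing in $s$. By (1) and (4),

$$S_m=\frac{V_m}{U_m}\Big(1+\frac{\tilde e_m}{e_m}\Big),\qquad \log S_m=y_m-\nu\log s-2\log U_m. \tag{6}$$

**Lemma 1.** *We have $0\le\kappa_m\le1$ for $m\ge0$. For $m\ge1$,*

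$$\log\frac{U_m}{U_{m-1}}=\int_{e_m}^{e_{m-1}}\frac{dt}{t+\tilde e_{m-1}},\qquad \log\frac{S_m}{S_{m-1}}=\int_{e_m}^{e_{m-1}}\frac{\tilde e_{m-1}-t}{\tilde e_{m-1}+t}\,\frac{dt}t, \tag{7}$$

$$\frac{\kappa_m}{e_m+\tilde e_m}-\frac{\kappa_{m-1}}{e_{m-1}+\tilde e_{m-1}}=\int_{\tilde e_m}^{\tilde e_{m-1}}\frac{dt}{(e_m+t)^2}, \tag{8}$$

$$n_m-n_{m-1}\le\kappa_{m-1}\log\frac{U_m}{U_{m-1}}, \tag{9}$$

$$\nu+2n_m\le Dy_m\le\nu+2n_m+1. \tag{10}$$

*Proof.* By (4), $U_m/U_{m-1}=(e_{m-1}+\tilde e_{m-1})/(e_m+\tilde e_{m-1})$. This gives both parts of (7).

Next, $\kappa_mU_mV_m=s(V_m'U_m-U_m'V_m)$. By (3), the increment of this expression from $m-1$ to $m$ is

$$s\hat\gamma_{m+1}U_m^2=U_mV_m-U_mV_{m-1}.$$

With (4) this proves (8). The increment lies between $0$ and $U_mV_m-U_{m-1}V_{m-1}$. Since $\kappa_0=1$, it follows that $0\le\kappa_m\le1$.

Put $z=\gamma_mV_{m-1}/U_{m-1}$. Then $U_m/U_{m-1}=1+z$ and $n_m-n_{m-1}=\kappa_{m-1}z/(1+z)$, which implies (9).

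Finally, $U_m(-\lambda)$ is an orthogonal polynomial of degree $m$ for $\mu$. The Gauss remainder formula therefore reads

$$\frac1{S_m(s)}=\int\frac{U_m(-\lambda)^2}{\lambda+s}\,d\mu(\lambda).$$

Hence $0\le D\log S_m\le1$, and (10) follows from (6). $\square$

The next lemma rules out abrupt convergence.

**Lemma 2.** *If $\inf_j\beta_j>0$, there is a constant $h$ such that, for all $m\ge1$ and $0<s\le1$, we have $0<y_m-y_{m-1}\le h$ and*

$$(e_{m-1}-e_m)(\tilde e_{m-1}-\tilde e_m)\le hs\,(e_{m-1}+\tilde e_{m-1})(e_m+\tilde e_m). \tag{11}$$

*Proof.* By (2), the numbers $1/(\gamma_j\hat\gamma_j)$ and $1/(\gamma_j\hat\gamma_{j+1})$ are at most $\|A\|$, and their product is $\beta_{j+1}^2$. Thus both are bounded above and away from zero, and so is $\gamma_{j+1}/\gamma_j$. From (3) and (4),

$$e_{m-1}-e_m=\frac{\gamma_m}{U_{m-1}U_m},\qquad \tilde e_{m-1}-\tilde e_m=\frac{s\hat\gamma_{m+1}}{V_{m-1}V_m}.$$

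Multiplying these identities proves (11).

Since $V_{m-1}/U_m\le1/\gamma_m$, we have

$$U_{m+1}/U_m\le1+\gamma_{m+1}/\gamma_m+s\gamma_{m+1}\hat\gamma_{m+1}.$$

This is bounded, as is $U_1/U_0=1+s\gamma_1$. Therefore

$$\frac{e_{m-1}-e_m}{e_m}\le\frac{e_{m-1}-e_m}{e_m-e_{m+1}}=\frac{\gamma_m}{\gamma_{m+1}}\,\frac{U_{m+1}}{U_{m-1}}$$

is bounded as well. $\square$

**Remark 1.** By a theorem of Dombrowski [5], $\inf_j\beta_j>0$ whenever $\mu$ has a nonzero absolutely continuous part. Otherwise one could remove a summable subsequence of the $\beta_j$. This trace class perturbation splits the Jacobi matrix into finite blocks, yet preserves its absolutely continuous spectrum.

The spectral dimension enters only through two bounds, with positive constants $c_1,c_2$:

$$F(s)\ge c_1s^\nu\quad(0<s\le1),\qquad \mu([0,\lambda])\le c_2\lambda^{d/2}\quad(\lambda>0). \tag{12}$$

Both hold in spectral dimension $d$, because $F(s)\ge\mu([0,s])/(2s)$. For $d\ge2$ the first is automatic.

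**Lemma 3.** *Assume (12). There is a constant $c_3$ such that $\kappa_m(s)\le2/3$ implies*

$$2n_m\le y_m+c_3,\qquad 0\le\log U_m\le y_m+c_3.$$

*Proof.* Since $\kappa_0=1$, we have $m\ge1$. Interlacing and (5) give $\kappa_m\ge1-s/(s+\theta_1)$, so $\theta_1\le2s$.

Let $q(\lambda)=\prod_{j\ge2}(1-\lambda/\theta_j)$. The Gauss-Radau rule has positive weights and is exact for $q^2$, so $\omega_m\le\int q^2d\mu$. Exactness of the Gauss rule gives $\int\lambda q^2d\mu=\theta_1\int q^2d\mu$. By Markov's inequality, at least half of the mass of $q^2d\mu$ lies in $[0,2\theta_1]$, where $|q|\le1$. Consequently

$$\omega_m\le2\mu([0,4s])\le2^{d+1}c_2s^{d/2}.$$

Set $\Pi=\prod_j(1+s/\theta_j)(1+s/\tilde\theta_j)$. By (4) and (5),

$$1\le U_m\le\Pi=\frac{\omega_m}{s(e_m+\tilde e_m)}\le2^{d+1}c_2\exp(y_m).$$

Moreover, $2n_m+\kappa_m=D\log(U_mV_m)=1+D\log\Pi\le1+\log\Pi$. Both claims follow. $\square$

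## 3 A lower bound for averaged rules

We call $M(a,b)=a\,\varphi(b/a)$, defined for $0<a\le b$, a *balanced mean* if $\varphi$ is nondecreasing and

$$\varphi(t)=1+\tfrac12(t-1)+O((t-1)^2)\qquad(t\downarrow1).$$

The arithmetic, geometric and harmonic means are examples.

The idea of the proof is as follows. An accurate average requires $\tilde e_m\approx e_m$. By (7), $S_m$ then hardly changes from step to step. By (8), it behaves like $s^{1/2}$ as a function of the shift. At a fixed level, however, (6) forces it to behave like $s^{1-d/2}$. The discrepancy has to be made up by the difference between $\tilde e_m$ and $e_m$.

**Theorem 1.** *Let $p=1$ and $\inf_j\beta_j>0$, and let (12) hold with $d>0$, $d\ne1$. Let $M$ be a balanced mean, let $K>1$, and let*

$$0<c<\frac K{K+1}\,|d-1|.$$

*There are $C,\varepsilon_*>0$ with the following property. For every $0<\varepsilon\le\varepsilon_*$ and every $0<s_0\le(\log(1/\varepsilon))^{-4}$, there are a shift $s\in[\varepsilon^Cs_0,s_0]$ and a step $m$ such that $\varepsilon\le\varepsilon_m(s)\le\varepsilon^{1/K}$ and*

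$$\big|F-M(F_m,\tilde F_{m+1})\big|>\frac c{\log(1/\varepsilon_m)}\,(F-F_m). \tag{13}$$

*Proof.* Put $Y=\log(1/\varepsilon)$ and $b=(1+1/K)/2<1$. Choose $\delta>0$ so small that

$$1-2\delta>\frac1K,\qquad \zeta:=\frac{|d-1|}2-\frac{cb}{1-2\delta}>0,$$

and set $C=3/\zeta$. Below, $o(\cdot)$ and $O(\cdot)$ refer to $Y\to\infty$ and are uniform in $s_0$, $s$ and the step.

Call $(m,s)$ *admissible* if $s\in[\varepsilon^Cs_0,s_0]$ and $Y/K\le y_m(s)\le Y$. By (12), $y_0\le\log(1/c_1)$. By Lemma 2, the levels at each such shift increase to infinity in increments of at most $h$. Suppose that (13) fails for all admissible pairs. We derive a contradiction for large $Y$.

*Step 1: the two errors nearly agree.* Let $(m,s)$ be admissible and put $t=\tilde F_{m+1}/F_m$. We have $e_m/F\le\varepsilon_m/c_1$ and $M-F_m\le2e_m$, so $\varphi(t)\le1+O(\varepsilon_m)$. Monotonicity and the expansion of $\varphi$ give

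$$t-1\le4(\varphi(t)-1)\le8e_m/F_m.$$

Hence $|M-\hat F_m|=O(\varepsilon_me_m)$. Since $\hat F_m-F=(\tilde e_m-e_m)/2$, the number $u_m=\log(\tilde e_m/e_m)$ satisfies

$$|u_m|\le(2c+o(1))/y_m .$$

Suppose that $(m-1,s)$ is admissible too. Put $a=\log(e_{m-1}/e_m)$ and $\tilde a=\log(\tilde e_{m-1}/\tilde e_m)$. Dividing (11) by $e_{m-1}\tilde e_m$ gives

$$(1-\exp(-a))(\exp\tilde a-1)=O(s).$$

Thus $\min(a,\tilde a)=O(\sqrt s)=O(Y^{-2})$. Since $\log(\tilde e_{m-1}/e_m)=u_{m-1}+a=u_m+\tilde a$, we conclude that

$$\max_{e_m\le t\le e_{m-1}}\Big|\log\frac{\tilde e_{m-1}}t\Big|,\quad \max_{\tilde e_m\le t\le\tilde e_{m-1}}\Big|\log\frac t{e_m}\Big|\ \le\ \frac{2c+o(1)}{y_{m-1}}. \tag{14}$$

Inserting (14) into (7) and using $|\tanh z|\le|z|$, we obtain

$$\log\frac{U_m}{U_{m-1}}=\Big(\frac12+o(1)\Big)(y_m-y_{m-1}),\qquad \Big|\log\frac{S_m}{S_{m-1}}\Big|\le\frac{c+o(1)}{y_{m-1}}\,(y_m-y_{m-1}). \tag{15}$$

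*Step 2: the local exponent is one half.* Call an admissible pair *interior* if $y_m\ge Y/K+\sqrt Y$. For such a pair, let $i$ be the first admissible step at the same shift, so that $y_i\le Y/K+h$. Sum (8) from $i+1$ to $m$. By (14) each integrand is $(1+o(1))/(4t^2)$, and therefore

$$\frac{\kappa_m}{e_m+\tilde e_m}=\frac{1+o(1)}{4\tilde e_m}+O\Big(\frac1{e_i}\Big).$$

As $e_m/e_i\le\exp(h-\sqrt Y)$, this proves

$$\kappa_m=\tfrac12+o(1)\qquad\text{for interior pairs.} \tag{16}$$

In particular, Lemma 3 applies to all interior pairs.

*Step 3: sensitivity to the shift.* At the first interior step for a given shift, Lemma 3 gives $2n_m\le Y/K+o(Y)$. By (9), (15) and (16), each later interior step increases $2n_m$ by at most $(\frac12+o(1))(y_m-y_{m-1})$. Hence

$$2n_m\le bY+o(Y)\qquad\text{for interior pairs.} \tag{17}$$

*Step 4: following a fixed level.* Let $s_k=s_0\exp(-k\delta)$ for $0\le k\le N=\lfloor CY/\delta\rfloor$. Let $m_k$ be the last step with $y_{m_k}(s_k)\le Y-1$. Then $y_{m_k}(s_k)=Y+O(1)$, so $(m_k,s_k)$ is interior. Put $z_k=\log S_{m_k}(s_k)$. For $k<N$, we pass from $z_k$ to $z_{k+1}$ in two moves.

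First keep the step $m_k$ and lower the shift from $s_k$ to $s_{k+1}$. By (10), (17) and the monotonicity of $n_m$ in $s$,

$$-1\le Dy_{m_k}\le bY+o(Y)$$

during this move. The level therefore stays between $Y-\delta bY-o(Y)\ge(1-2\delta)Y$ and $Y$, and all pairs encountered are interior. By (6) and Step 1, $S_m=(2+o(1))V_m/U_m$ at these pairs. Integrating (16) gives

$$\log S_{m_k}(s_{k+1})=z_k-\delta/2+o(1).$$

Next keep the shift $s_{k+1}$ and move from step $m_k$ to step $m_{k+1}$, in whichever direction is needed. The level varies monotonically within $[(1-2\delta)Y,Y]$, by at most $\delta bY+o(Y)$ in total. Summing the second estimate in (15) and combining the two moves, we find

$$\Big|z_{k+1}-z_k+\frac\delta2\Big|\le\frac{\delta cb}{1-2\delta}+o(1). \tag{18}$$

On the other hand, (6) and Lemma 3 give

$$|z_N-z_0-\nu N\delta|\le2Y+O(1). \tag{19}$$

Sum (18) over $k$, compare with (19), and use $\nu+\frac12=\frac{d-1}2$. The result is

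$$N\delta\,(\zeta-o(1))\le2Y+O(1).$$

The left side equals $(3-o(1))Y$, a contradiction. $\square$

**Remark 2.** A narrow range of accuracies, with $K$ near $1$, already allows $c=|d-1|/2$. Large $K$ allows every $c<|d-1|$. The theorem does not assert (13) at every shift. Corollary 1 below does so for the arithmetic mean under stronger assumptions.

## 4 Block quadrature at small shifts

### 4.1 Exact limits of the two errors

We now allow any $p$ and make the following assumption.

**(H)** The measure $\mu$ is supported in $[0,L]$, and the density $W$ of its absolutely continuous part is positive definite almost everywhere on $[0,L]$. Near zero, $\mu$ is absolutely continuous and $W(\lambda)=\lambda^\nu H(\lambda)$, where $\nu=d/2-1>-1$ and $H$ is real analytic at zero.

By Rellich's theorem, the eigenvalues of $H$ and an orthonormal basis of eigenvectors can be chosen analytic. Let $\ell_1\le\dots\le\ell_p$ be the orders to which these eigenvalues vanish at zero.

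We use the minimum principles for the energy and the complementary energy, in the following form.

**Lemma 4.** *For $v\in\mathbb R^p$,*

$$v^Te_mv=\min_q\int\frac{q^Td\mu\,q}{\lambda+s},\qquad v^T\tilde e_mv=\frac1s\min_q\int\frac{\lambda\,q^Td\mu\,q}{\lambda+s}, \tag{20}$$

*where $q$ ranges over the $\mathbb R^p$-valued polynomials of degree at most $m$ with $q(-s)=v$.*

*Proof.* As $z$ ranges over the block Krylov space of order $m$, the residuals $r=Bv-(A+sI)z$ are exactly the vectors $\sum_jq_j(A)B_j$, where $B_j$ are the columns of $B$. The first formula is thus Galerkin optimality.

For the second, expansion gives

$$J(z):=\langle z,Az\rangle+s^{-1}\|Bv-Az\|^2=v^TFv+s^{-1}\langle r,A(A+sI)^{-1}r\rangle.$$

Let $\tilde J$ be the same functional formed with $(\tilde T_{m+1},E_1)$. Its unconstrained minimum is $v^T\tilde F_{m+1}v$. If $z$ has Lanczos coordinates $\xi$, then $J(z)=\tilde J((\xi,0))$, because the last diagonal block does not enter.

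The functional $\tilde J$ is constant along the null space of $\tilde T_{m+1}$. Since $T_m>0$, this $p$-dimensional space is complementary to the vectors $(\xi,0)$. Hence the minimum of $J$ over the Krylov space is $v^T\tilde F_{m+1}v$. $\square$

For $a>-1$ and $x>0$, define

$$\Phi_a(x)=\frac{2K_a(x)}{I_a(x)},\qquad \rho_a(x)=\frac12\Big(\frac{\Phi_{a+1}(x)}{\Phi_a(x)}-1\Big).$$

**Theorem 2.** *Assume (H). There is a matrix polynomial $X$, with $X(0)$ invertible, for which the following holds. Put $C_s=\operatorname{diag}(s^{(\nu+\ell_j)/2})X(-s)$. If $s\to0$ and $2m\sqrt{s/L}\to x\in(0,\infty)$, then*

$$C_s^{-T}e_mC_s^{-1}\to\operatorname{diag}\big(\Phi_{\nu+\ell_j}(x)\big),\qquad C_s^{-T}\tilde e_mC_s^{-1}\to\operatorname{diag}\big(\Phi_{\nu+\ell_j+1}(x)\big). \tag{21}$$

*In particular, the eigenvalues of $(F-F_m)^{-1}(\hat F_m-F)$ tend to the numbers $\rho_{\nu+\ell_j}(x)$, and*

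$$\frac{\|F-\hat F_m\|}{\|F-F_m\|}\to|\rho_{\nu+\ell_1}(x)|.$$

*Proof.* *The scalar model.* Take the weight $\lambda^a$ on $[0,1]$, with orthogonal polynomial $P(\lambda)=P_m^{(a,0)}(1-2\lambda)$. The Gauss remainder formula, Rodrigues' formula and $m$ integrations by parts give

$$P(-s)\,e_m=\int_0^1\frac{\lambda^aP(\lambda)}{\lambda+s}\,d\lambda=\int_0^1\frac{\lambda^{m+a}(1-\lambda)^m}{(\lambda+s)^{m+1}}\,d\lambda.$$

Substitute $\lambda=u\sqrt s$ and divide by $s^{a/2}$. The integrand becomes

$$u^{a-1}(1-u\sqrt s)^m(1+\sqrt s/u)^{-m-1}.$$

It is eventually bounded by a constant times $u^{a+1}\exp(-xu/4)$. The integral therefore tends to

$$\int_0^\infty u^{a-1}\exp\big(-\tfrac x2(u+1/u)\big)\,du=2K_a(x).$$

The Mehler-Heine formula [18, Theorem 8.1.1] gives $s^{a/2}P(-s)\to I_a(x)$. Thus $s^{-a}e_m\to\Phi_a(x)$. Rescaling gives the same limit on $[0,L]$.

*Comparison near zero.* Let $\mu_0$ have density $W_0=\operatorname{diag}(\lambda^{\nu+\ell_j})$ on $[0,L]$. Let $e_m^0$ be the diagonal matrix defined by the first minimum in (20) for $\mu_0$.

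Rellich's theorem gives $W=\tilde X^TW_0\tilde X$ near zero, with $\tilde X$ analytic and invertible. Let $X$ be the Taylor polynomial of $\tilde X$ of degree $\ell_p$. Then $W_0^{1/2}\tilde XX^{-1}W_0^{-1/2}\to I$ as $\lambda\to0$. Given $\eta\in(0,1)$, we may thus choose $\delta\in(0,L)$ so that $\mu$ is absolutely continuous on $[0,\delta]$ and, for $0<\lambda,s\le\delta$,

$$\frac{X^TW_0X}{1+\eta}\le W\le(1+\eta)X^TW_0X,\qquad \Big|\frac{\det X(\lambda)}{\det X(-s)}\Big|^2\le1+\eta. \tag{22}$$

*Localization.* Uniformly over vector polynomials of degree at most $m$,

$$\max_{[0,L]}\|q\|^2\le\exp(o(m))\int q^Td\mu\,q, \tag{23}$$

and likewise for $\mu_0$. To see this, fix a small $\tau>0$. The least eigenvalue of $W$ is bounded away from zero outside a set of measure $\tau$. Markov's inequality then bounds $\|q\|^2$ by $C_\tau\int q^Td\mu\,q$ outside a set of measure $2\tau$. The Remez inequality [2, Section 5.1] extends this bound to $[0,L]$ with a factor $\exp(O(m\sqrt\tau))$. Since $\tau$ is arbitrary, (23) follows.

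Put $\chi(\lambda)=((L-\lambda)/(L+s))^{\lceil\eta m\rceil}$ and $m'=m+\lceil\eta m\rceil+p\ell_p$. Then $\chi(-s)=1$, $0\le\chi\le1$ on $[0,L]$, and $\chi$ is exponentially small in $m$ on $[\delta,L]$.

If $q$ is optimal for $\mu$, use $\chi Xq$ as a trial polynomial for $\mu_0$. If $q$ is optimal for $\mu_0$, use $\chi\,(\operatorname{adj}X)q/\det X(-s)$ as a trial polynomial for $\mu$. In each case (22) controls the integral over $[0,\delta]$, and (23) makes the rest $o(1)$ times the optimal value. For large $m$ this gives

$$X(-s)^Te_{m'}^0X(-s)\le(1+4\eta)\,e_m,\qquad e_{m'}\le(1+4\eta)\,X(-s)^Te_m^0X(-s).$$

Apply the scalar model to $e^0$, use monotonicity in the step, and let $\eta\to0$. This proves the first limit in (21). By (20), the same argument applied to $\lambda\,d\mu$ proves the second.

The claim on eigenvalues follows from $\hat F_m-F=(\tilde e_m-e_m)/2$. For the norms, let $P_1$ be the coordinate projector onto the indices with $\ell_j=\ell_1$. After division by $s^{\nu+\ell_1}$, the two errors tend to $X(0)^TP_1X(0)\ne0$ multiplied by $\Phi_{\nu+\ell_1}(x)$ and $\Phi_{\nu+\ell_1+1}(x)$, respectively. $\square$

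### 4.2 Sharpness of the lower bound

The large-argument expansions of $I_a$ and $K_a$ [17, Section 10.40] give, as $x\to\infty$,

$$\Phi_a(x)=2\pi \exp(-2x)\Big(1+\frac{4a^2-1}{4x}+O(x^{-2})\Big),\qquad \rho_a(x)=\frac{2a+1}{2x}+O(x^{-2}). \tag{24}$$

For the rest of Section 4, assume (H) with $p=1$ and $w=H(0)>0$. Then (12) holds, and $\inf_j\beta_j>0$ by Remark 1. Theorem 2 gives $\varepsilon_m\to w\Phi_\nu(x)$.

**Corollary 1.** *Let $K>1$ and $\eta>0$. For every sufficiently small $\varepsilon$ there is $s_1>0$ such that*

$$\Big|\frac{\hat F_m-F}{F-F_m}\,\log\frac1{\varepsilon_m}-(d-1)\Big|\le\eta$$

*for all $s\le s_1$ and all $m$ with $\varepsilon\le\varepsilon_m(s)\le\varepsilon^{1/K}$. In particular, the conclusion of Theorem 1 fails for the arithmetic mean when $c>|d-1|$, whatever $K$ is.*

*Proof.* Fix a small $\varepsilon$ and take any sequence of such pairs with $s\to0$. Theorem 2 and the monotonicity of $e_m$ in $m$ confine $2m\sqrt{s/L}$, eventually, to a compact subset of $(0,\infty)$. Every limit point $x$ satisfies $w\Phi_\nu(x)\le\varepsilon^{1/K}$. The function $\Phi_\nu$ is positive and, as a limit of the errors, nonincreasing. So $x$ is large when $\varepsilon$ is small. By (24), $\rho_\nu(x)\log(1/(w\Phi_\nu(x)))\to d-1$ as $x\to\infty$. $\square$

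**Remark 3.** For $d\ne1$, formula (24) also gives the saving in iterations in this limit. The Gauss rule reaches accuracy $\varepsilon$ at $2x=\log(1/\varepsilon)+O(1)$. The arithmetic mean reaches it at $2x=\log(1/\varepsilon)-\log\log(1/\varepsilon)+O(1)$. The fraction of steps saved thus tends to zero with $\varepsilon$.

**Remark 4.** Theorem 1 cannot be extended to all rules that use $d$ and $m\sqrt{s/L}$. In the limit of Theorem 2, the rule

$$F_m+\frac{\Phi_\nu(x)}{\Phi_\nu(x)+\Phi_{\nu+1}(x)}\,(\tilde F_{m+1}-F_m)$$

has error $o(e_m)$.

### 4.3 Geometric and arithmetic averaging

**Proposition 1.** *Let $d\ge1$, $s\to0$ and $2m\sqrt{s/L}\to x\in(0,\infty)$. Put $Q=(\check F_m-F)/(\hat F_m-F)$.*

*(i) If $d=1$, then $Q\to0$.*

*(ii) If $1<d<2$, then $Q$ tends to a limit in $(0,1)$.*

*(iii) If $d\ge2$, then*

$$1-Q\sim\frac{(\Phi_\nu(x)+\Phi_{\nu+1}(x))^2}{4(\Phi_{\nu+1}(x)-\Phi_\nu(x))}\times\begin{cases}1/\log(1/s),&d=2,\\ w\,s^{d/2-1}/F(0),&d>2,\end{cases}$$

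*and the first factor is positive.*

*Proof.* For $a\ge0$, $K_a(x)$ increases and $I_a(x)$ decreases strictly in $a$ [17, Section 10.37]. Hence $\Phi_a(x)$ increases strictly in $a\ge0$.

Let $d<2$, and put $a=-\nu\in(0,\frac12]$ and $\sigma=\sin(\pi a)/\pi$. Then $F\sim ws^\nu/\sigma$. Theorem 2 and the identity $I_{-a}-I_a=2\sigma K_a$ give

$$\frac{F_m}F\to1-\sigma\Phi_{-a}=\frac1{1+\sigma\Phi_a},\qquad \frac{\tilde F_{m+1}}F\to1+\sigma\Phi_{1-a}.$$

The product of these limits equals $1$ for $a=\frac12$ and exceeds $1$ for $a<\frac12$. The limits are distinct, so their arithmetic mean exceeds their geometric mean. This proves (i) and (ii).

For $d=2$ we have $F\sim w\log(1/s)$, and for $d>2$ we have $F\to F(0)<\infty$. In both cases $e_m+\tilde e_m=o(F)$, so

$$\hat F_m-\check F_m=\frac{(e_m+\tilde e_m)^2}{4(\hat F_m+\check F_m)}\sim\frac{(e_m+\tilde e_m)^2}{8F}.$$

Divide by $\hat F_m-F=(\tilde e_m-e_m)/2$ and apply Theorem 2. $\square$

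Dimension two is therefore the borderline case. The relative advantage of the second average is of order $1/\log(1/s)$ there, against $\sqrt s$ in three dimensions.

## 5 Examples

### 5.1 Point sources on a homogeneous grid

Let $A_0$ be the standard nonnegative finite-difference Laplacian on $\mathbb Z^d$, so that $L=4d$. Let $B$ consist of unit sources at distinct sites $r_1,\dots,r_p$. Then $\mu$ is the image of $(2\pi)^{-d}f(\xi)f(\xi)^*d\xi$ under $\xi\mapsto\sum_k4\sin^2(\xi_k/2)$, where $f_j(\xi)=\exp(\mathrm i\,r_j\cdot\xi)$.

In the variables $z_k=2\sin(\xi_k/2)$, the density for $\lambda<4$ is

$$W(\lambda)=\frac{\lambda^{d/2-1}}{2(2\pi)^d}\int_{\mathbb S^{d-1}}\Big[ff^*\prod_k(1-z_k^2/4)^{-1/2}\Big]_{z=\sqrt\lambda\,\omega}\,d\omega. \tag{25}$$

Odd powers of $\sqrt\lambda$ integrate to zero, so the integral is analytic in $\lambda$.

**Proposition 2.** *If $d\ge2$ and the sources lie on one coordinate axis, then (H) holds with $\ell_j=j-1$.*

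*Proof.* We may assume that $f$ depends only on $\xi_1$. For almost every $\lambda\in(0,4d)$, $W(\lambda)$ is the integral of $f(\xi_1)f(\xi_1)^*$ against a nonnegative weight that is positive on an interval. Distinct exponentials are linearly independent there, so $W(\lambda)>0$.

By the Vandermonde determinant, the span of the $f_j$ has a basis of the form $z_1^{j-1}(1+O(z_1))$, $1\le j\le p$. In this basis the integral in (25) equals $\Lambda(G+o(1))\Lambda$. Here $\Lambda=\operatorname{diag}(\lambda^{(j-1)/2})$, and $G$ is the Gram matrix of $1,\omega_1,\dots,\omega_1^{p-1}$ on the sphere. Since $d\ge2$, we have $G>0$. By the min-max principle, the eigenvalues of $H$ are comparable to $1,\lambda,\dots,\lambda^{p-1}$. $\square$

By Theorem 2 and (24), the $j$-th limiting error ratio is $(d+2j-3)/(2x)+O(x^{-2})$. The ratio of norms is the one with $j=1$. For one source in two dimensions we have $w=1/(4\pi)$. An error of $10^{-6}$ then corresponds to $2x\approx13$ and a gain of roughly $12$, in line with the order of magnitude reported in [19].

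Averaging can also make the Loewner error worse. The Bessel recurrences give $K_{a+1}/K_a>2a/x$ and $I_a/I_{a+1}>2(a+1)/x$, so $\rho_a(x)>3/2$ when $a\ge x$. Thus, if $p\ge x+2-d/2$, then for small $s$ averaging increases the error of some combination of the sources. The error of this combination is small compared with $\|e_m\|$, so the effect does not show in the norm.

### 5.2 Diffusion with inclusions

Define $A$ on $\ell^2(\mathbb Z^d)$ by

$$\langle u,Au\rangle=\sum_{\{r,r'\}}a_{rr'}\big(\sigma_r^{-1/2}u_r-\sigma_{r'}^{-1/2}u_{r'}\big)^2,$$

where the sum runs over the grid edges. The coefficients are positive and equal to $1$ outside a finite set. This class contains the two-dimensional diffusion model of [19], posed on the untruncated uniform grid.

**Proposition 3.** *For $d\ge2$ and a single point source, the hypotheses of Theorem 1 hold.*

*Proof.* For a symmetric Markov semigroup, a uniform heat kernel bound $O(t^{-d/2})$ is equivalent to a Nash inequality [3, Theorem 2.1]. The bound holds for $A_0$, and the Nash inequality is stable under bounded changes of the weights. Hence $\int\exp(-t\lambda)\,d\mu=O(t^{-d/2})$, which gives (12). By Remark 1, it remains to find an absolutely continuous part of $\mu$.

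First, $\mu((0,\delta))>0$ for every $\delta>0$. Indeed, (12) excludes an atom at zero, so otherwise the diagonal entry of $\exp(-tA)$ at the source would be $O(\exp(-\delta t))$. All entries of $\exp(-A)$ are positive, so every diagonal entry would decay at this rate. That would give $A\ge\delta I$, whereas zero lies in the essential spectrum of $A$.

Next, let $G(s)$ and $V$ be the restrictions of $(A_0+sI)^{-1}$ and $A-A_0$ to a finite set containing the source and the support of $A-A_0$. Then $F$ is an entry of $(I+GV)^{-1}G$. By (25), each entry of $G$ has the form $g_1(s)+g_2(s)s^\nu$ for odd $d$, or $g_1(s)+g_2(s)s^\nu\log s$ for even $d$, with $g_1,g_2$ analytic at zero.

It follows that $\det(I+GV)$ is a polynomial in $\log s$ with coefficients analytic in $\sqrt s$. It does not vanish for $s>0$. It is therefore asymptotic to a nonzero multiple of some $s^{k/2}(\log s)^l$ as $s\to0$, uniformly for $|\arg s|\le\pi$. So $F$ has continuous boundary values on both sides of some interval $(-\delta,0)$, and $\mu$ is absolutely continuous on $(0,\delta)$. $\square$

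## 6 Conclusions

For single-input problems of spectral dimension $d\ne1$ with off-diagonal Lanczos coefficients bounded away from zero, no balanced mean of the Gauss and Gauss-Radau values can guarantee more than a logarithmic gain at fixed accuracy and small real shifts. The limiting constant $1/|d-1|$ is attained by a point source on a homogeneous grid. This does not conflict with the fixed-shift analysis of [19], which takes the limits in the opposite order.

Under assumption (H), the exact limits extend to blocks. For a single input they identify $d=2$ as the threshold for a lasting advantage of the geometric mean, and they show that weights depending on the dimension overcome the logarithmic limit. We have not treated blocks without assumption (H), imaginary shifts, or the exponential.
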